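# Higher-order accurate inference on tail expectiles in the heavy-tailed semiparametric Generalized Pareto model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Abbas, Daouia, Nemouchi and Stupfler (2025) proved that Generalized Pareto estimators of extreme expectiles are asymptotically normal. We show that their maximum likelihood confidence limits can have coverage error of order $1/\log n$, and we replace their limit theorem with a finite-sample bound. Consider independent data with extreme value index in $(0,1)$, a second-order function $A$ of index $\rho<0$, and a square integrable left tail. For each $j\ge0$, we construct confidence limits from a fit to the top $k$ observations whose coverage error is $O(k^{-(j+1)/2}+\sqrt k\,|A(n/k)|+k/n)$ at every expectile level $\tau\ge1-k/n$. A heavier integrable left tail costs one explicit extra term. Suppose further that $\rho\ge-1$, $k$ is a power of $n$, $j$ is large and $k/(n(1-\tau))\to\infty$. Then, over power-law second-order classes, the bound has the best worst-case order among limits of comparable length that are monotone and Lipschitz in the confidence level.

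**Keywords:** Coverage accuracy, Edgeworth expansion, Expectile, Generalized Pareto model, Heavy tails, Iterated bootstrap

**Mathematics Subject Classification:** 62G32, 62G15, 62E20, 62P05

## 1 Introduction

The risk of a financial position is reported through a risk measure that has to be estimated from past losses. Expectiles (Newey and Powell, 1987) are attractive for this purpose because they are both coherent and elicitable (Ziegel, 2016). At the levels that matter in risk management, few observations, if any, exceed the expectile. It must then be extrapolated, and the estimate should come with a confidence limit whose coverage is close to the nominal one.

For heavy-tailed losses, Abbas et al. (2025) extrapolate with a Generalized Pareto (GP) tail fitted to the $k$ largest of $n$ observations. Their main results, Theorems 1 and 3, state that the resulting estimators inherit the limit distribution of the estimated extreme value index $\gamma$. They give no rate for this approximation. Their closing section lists the errors it involves and leaves the correction of these errors open.

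We address this question for $0<\gamma<1$ and a negative second-order parameter $\rho$. We first show that the issue is real. For independent data with finite variance, at level $1-1/n$ and with $k$ a small power of $n$, the maximum likelihood limits of Abbas et al. have coverage error of exact order $1/\log n$, except at one value of $\gamma$ and at confidence level $1/2$ (Proposition 1).

Our main result, Theorem 2, concerns independent data. When the left tail has a finite second moment, it provides limits with coverage error at most a constant times

$$k^{-(j+1)/2}+\sqrt k\,|A(n/k)|+k/n ,$$

where $A$ is the second-order function and $j$ is any integer fixed in advance. The constant does not depend on the expectile level $\tau\ge1-k/n$. Apart from the usual bias condition, none of the growth restrictions that Abbas et al. put on $k$ and $\tau$ is needed. To first order, the length of the intervals is unchanged. A left tail with only $p\in[1,2)$ moments adds one term.

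Theorem 3 is a lower bound for all limits of this length that are monotone and Lipschitz in the confidence level. At extreme levels, it matches Theorem 2 when $-1\le\rho<0$, $p=2$, $k$ is a power of $n$ and $j$ is large. It also matches for $p<2$ over a range of levels.

Section 2 describes the model and earlier work. Section 3 constructs the limits and states the theorems, and Section 4 concludes. All proofs are in the Appendix.

## 2 An overview of the state-of-the-art

### 2.1 Statistical model

Let $X$ be an integrable loss with distribution function $F$, mean $\mu$, and tail quantile function $U(t)=F^{\leftarrow}(1-1/t)$. Write $X_\pm=\max(\pm X,0)$ and $\pi(x)=\mathbb E(X-x)_+$. For $1/2<\tau<1$, the expectile $\xi_\tau$ is the unique solution of

$$\pi(x)=\omega_\tau(x-\mu),\qquad \omega_\tau=\frac{1-\tau}{2\tau-1}.\tag{2.1}$$

The second-order condition $\mathcal E_2(\gamma,\rho,a,A)$ requires a positive function $a$, and a function $A\to0$ of constant sign, such that for all $x>0$

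$$\lim_{t\to\infty}\frac1{A(t)}\left(\frac{U(tx)-U(t)}{a(t)}-\frac{x^\gamma-1}{\gamma}\right)=\int_1^xs^{\gamma-1}\int_1^su^{\rho-1}\,du\,ds .$$

We need a version with explicit constants. Fix $0<\gamma_-<\gamma_+<1$, $p\in[1,2]$, $K\ge2$, and a positive nonincreasing function $\eta$ that is regularly varying with index $\rho<0$. The class $\mathcal F$ consists of the distributions with $\mathbb EX_++\mathbb EX_-^p\le K$ for which, for some $\gamma\in[\gamma_-,\gamma_+]$ and $c\in[1/K,K]$,

$$|U(s)-U(t)-c(s^\gamma-t^\gamma)|\le\eta(t)\,cs^\gamma\qquad\text{for all } s\ge t\ge K.\tag{2.2}$$

No density is assumed.

Suppose that $\mathcal E_2$ holds with $\gamma>0$ and $\rho<0$. Corollary 2.3.5 and Theorem 2.3.6 of de Haan and Ferreira (2006) give $c>0$ such that $a(t)=c\gamma t^\gamma\{1+O(|A(t)|)\}$ and, for each $\delta>0$, all large $t$ and all $x\ge1$,

$$|U(tx)-U(t)-ct^\gamma(x^\gamma-1)|\le C|A(t)|\,t^\gamma(1+x^{\gamma+\rho+\delta}).$$

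Hence every such $F$ with $\gamma<1$ and $\mathbb EX_-^p<\infty$ belongs to a class $\mathcal F$ with $\eta\asymp|A|$.

### 2.2 Gaussian inference about extreme expectiles

Let $X_{1,n}\le\dots\le X_{n,n}$ be the order statistics of a sample from $F$, and put $u=X_{n-k,n}$. Fix a compact interval $I\subset(0,1)$. The GP maximum likelihood (GPML) estimator $(\hat\gamma,\hat a)$ maximizes, over $I\times(0,\infty)$, the GP likelihood of the $k$ excesses over $u$. Any fixed rule may be used if there is no unique maximizer.

Put $v(\gamma)=(\gamma^{-1}-1)^{-\gamma}$ and $d_n=k/(n(1-\tau))$, and let $\xi^{\rm emp}$ be the sample expectile of level $1-k/n$. Corollaries 1 and 2 of Abbas et al. (2025) treat the estimators

$$\breve\xi=\xi^{\rm emp}+v(\hat\gamma)\,\hat a\,\frac{d_n^{\hat\gamma}-1}{\hat\gamma}\qquad\text{and}\qquad\breve\xi=v(\hat\gamma)\Big(u+\hat a\,\frac{d_n^{\hat\gamma}-1}{\hat\gamma}\Big).\tag{2.3}$$

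For generic shape and scale estimators with $\sqrt k(\hat\gamma-\gamma)\to\Gamma$, their Theorems 1 and 3 give $(\sqrt k/\log d_n)(\breve\xi/\xi_\tau-1)\to\Gamma$ in distribution. They assume $\rho<0$, $d_n\to\infty$, convergence of $\sqrt kA(n/k)$, and

$$\frac{\sqrt k}{U(n/k)}\ \text{ and }\ \sqrt k\Big(\frac{a(n/k)}{U(n/k)}-\gamma\Big)\ \text{ converge},\qquad\log d_n=o(\sqrt k).\tag{2.4}$$

The first estimator also requires $\gamma<1/2$ and $\mathbb EX_-^2<\infty$.

Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and let $z=\Phi^{-1}(\alpha)$. Their GPML limit of confidence level $\alpha$ is

$$\breve\xi(\alpha)=\breve\xi+\frac z{\sqrt k}(1+\hat\gamma)\,v(\hat\gamma)\,\hat a\int_1^{d_n}s^{\hat\gamma-1}\log s\,ds .$$

**Proposition 1.** *Assume that*

1. *the observations are independent, $\mathbb EX_-^2<\infty$, and $\mathcal E_2$ holds with $\gamma\in\operatorname{int}I$, $\gamma<1/2$ and $\rho<0$;*
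2. *$\tau=1-1/n$ and $k=\lfloor n^r\rfloor$, where $0<r<2\varrho_0/(1+2\varrho_0)$ and $\varrho_0=\min(\gamma,|\rho|)$.*

*Then, for both estimators in (2.3),*

$$\mathbb P\big(\xi_\tau\le\breve\xi(\alpha)\big)=\alpha-\frac{\beta(\gamma)\,z\phi(z)}{\log k}+O\Big(\frac1{\log^2k}\Big),\qquad\beta(\gamma)=\frac{2\gamma}{1-\gamma^2}-\log(\gamma^{-1}-1).$$

The function $\beta$ is strictly increasing and vanishes only near $\gamma=0.33$. The leading errors at the two ends of a two-sided interval add up.

Weissman-type expectile estimators were introduced by Daouia et al. (2018). Their intervals were corrected for bias and variance by Padoan and Stupfler (2022) and Daouia et al. (2024b). Short tails are treated by Daouia et al. (2024a). We know of no earlier rate for the coverage error of any of these intervals.

Rates are available for other targets. Cheng and Peng (2001) and Haeusler and Segers (2007) study coverage accuracy for the Hill estimator. Peng and Qi (2006) expand the coverage of the normal interval for a Weissman quantile, where a logarithmic error also appears. Belzile and Davison (2022) apply higher-order likelihood approximations to parametric extreme value models.

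## 3 Calibrated GP inference on tail expectiles

Throughout, $k\le n/4$ and $1-k/n\le\tau<1$. We write

$$d=\frac k{n\omega_\tau}=(2\tau-1)d_n\ge\frac12,\qquad L=1+\log d,\qquad\kappa=1+\frac{\sqrt k}{d^\gamma L}.$$

### 3.1 Estimation through the expectile equation

We insert the fitted tail in (2.1) and solve that equation exactly. This idea is due to Nolde and Ziegel (2017, Appendix B.2 of the arXiv version). Given an estimator $\hat\mu$ of the mean, $\hat\xi_\tau$ is the solution of

$$\frac kn\,\frac{\hat a}{1-\hat\gamma}\Big(1+\hat\gamma\,\frac{x-u}{\hat a}\Big)^{1-1/\hat\gamma}=\omega_\tau(x-\hat\mu).$$

For $0<\gamma<1$ and $y\in\mathbb R$, let $V(\gamma,y)$ be the unique solution $V>\max(0,-y)$ of $V=\frac\gamma{1-\gamma}(V+y)^{1-1/\gamma}$. It is smooth by the implicit function theorem, and $V(\gamma,0)=v(\gamma)$. For $\theta=(\gamma,m)$, set

$$\psi_d(\theta)=\gamma\log d+\log V(\gamma,md^{-\gamma}).$$

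Then

$$\hat\xi_\tau=\hat\mu+\hat\lambda\,e^{\psi_d(\hat\theta)},\qquad\hat\lambda=\frac{\hat a}{\hat\gamma},\qquad\hat\theta=\Big(\hat\gamma,\ 1+\frac{\hat\mu-u}{\hat\lambda}\Big).\tag{3.1}$$

We first check that the generic first-order theory is preserved. This is the routine part of the paper, and it allows serial dependence.

**Theorem 1.** *Assume that*

1. *$\mathbb E|X|<\infty$ and $\mathcal E_2$ holds with $0<\gamma<1$ and $\rho<0$;*
2. *$k\to\infty$, $k/n\to0$, $\sqrt kA(n/k)=O(1)$ and $d\to\infty$;*
3. *$\hat\gamma,\hat a,u$ are any statistics such that $\sqrt k(\hat\gamma-\gamma)\xrightarrow{d}\Gamma$, while $\hat a/a(n/k)-1$ and $\{u-U(n/k)\}/a(n/k)$ are $O_{\mathbb P}(k^{-1/2})$;*
4. *$\kappa(\hat\mu-\mu)/U(n/k)\to0$ in probability.*

*Then*

$$\frac{\sqrt k}{\log d}\,\log\frac{\hat\xi_\tau-\hat\mu}{\xi_\tau-\hat\mu}\xrightarrow{d}\Gamma .$$

*If $\log d=o(\sqrt k)$, then also $(\sqrt k/\log d)(\hat\xi_\tau/\xi_\tau-1)\xrightarrow{d}\Gamma$.*

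Under (2.4), we have $\kappa/U(n/k)\to0$, so the sample mean satisfies the fourth assumption. The conclusion of Abbas et al. therefore holds for $\hat\xi_\tau$ under their conditions.

From now on the data are independent, $(\hat\gamma,\hat a)$ is the GPML estimator, and $u=X_{n-k,n}$. Following Peng (2001) and Johansson (2003), we take

$$\hat\mu=\frac1n\sum_{i=1}^n\min(X_i,u)+\frac kn\,\frac{\hat a}{1-\hat\gamma}.$$

If $\mathbb EX_-^2<\infty$ and $\gamma\in\operatorname{int}I$, Lemma 5 shows that this estimator satisfies the fourth assumption without (2.4).

### 3.2 Confidence limits of arbitrary order

Define

$$\mathcal Q_\gamma(h_1,h_2)=\{(1+\gamma)h_1-(2+\gamma^{-1})h_2\}^2+(1+2\gamma)h_2^2 .$$

With $x=m+e^{\psi_d(\theta)}$, put

$$H=\frac x{x-(1-\gamma)m},\qquad h_1=\frac1{1-\gamma}+\frac{\log x}\gamma,\qquad h_2=1-\frac{1-\gamma}x,$$

and $\sigma_d^2(\theta)=H^2\{\mathcal Q_\gamma(h_1,h_2)+\gamma^2\}$. For a critical value $\hat z$, our confidence limit is

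$$\bar\xi_\tau(\alpha)=\hat\mu+(\hat\xi_\tau-\hat\mu)\exp\big\{\hat z\,\sigma_d(\hat\theta)/\sqrt k\big\}.\tag{3.2}$$

The critical value is calibrated in a *reference model* indexed by $\theta=(\gamma,m)$. Draw independent standard Pareto variables $Y_1^*,\dots,Y_k^*$ and an independent variable $\Omega\sim\mathrm{Gamma}(k+1,1)$. The threshold is $u=R=(k/\Omega)^\gamma$, and the top observations are $R(Y_i^*)^\gamma$. The mean is known, so $\hat\mu=m$. Compute $\hat\lambda$ and $\hat\theta$ as in (3.1), and set

$$T=\frac{\sqrt k}{\sigma_d(\hat\theta)}\big\{\psi_d(\theta)-\psi_d(\hat\theta)-\log\hat\lambda\big\}.$$

Starting from $z_0(\theta)=z=\Phi^{-1}(\alpha)$, define

$$z_{j+1}(\theta)=z_j(\theta)+\big\{\text{the $\alpha$-quantile of }T-z_j(\hat\theta)\text{ under }\theta\big\}.\tag{3.3}$$

Thus $z_0$ gives a Gaussian limit and $z_1$ a parametric bootstrap-$t$ limit. The recursion is the bootstrap iteration of Beran (1987) and Hall and Martin (1988).

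Lemma 6 shows that $z_j$ agrees, up to $O(k^{-(j+1)/2})$, with a smooth expansion

$$\bar z_j(\theta)=z+\sum_{i=1}^jk^{-i/2}q_i(\theta,z;d).$$

We set $\bar z_j=z$ when $\gamma$ is an endpoint of $I$.

**Theorem 2.** *Assume that*

1. *$X_1,\dots,X_n$ are independent with distribution $F\in\mathcal F$, and $[\gamma_-,\gamma_+]\subset\operatorname{int}I$;*
2. *$1\le k\le n/4$ and $1-k/n\le\tau<1$;*
3. *$j\ge0$, $0<\alpha_0\le\alpha\le1-\alpha_0$, and $\hat z$ is either $z_j(\hat\theta)$ or $\bar z_j(\hat\theta)$.*

*Then, with $\Delta=n^{1/p-1}(k/n)^\gamma\kappa$,*

$$\big|\mathbb P_F\big(\xi_\tau\le\bar\xi_\tau(\alpha)\big)-\alpha\big|\le C\Big\{k^{-(j+1)/2}+\sqrt k\,\eta(n/k)+\frac kn+\Delta^p\Big\},\tag{3.4}$$

*where $C$ depends only on $\mathcal F$, $I$, $j$ and $\alpha_0$. If $p=2$, the term $\Delta^p$ can be omitted.*

For $j=0$, this is a Berry–Esseen bound, at moderate normal quantiles, for the studentized form of Theorem 1. Under (2.4) and $d_n\to\infty$, we have $\Delta\to0$ even for $p=1$.

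For $p=2$, the bound tends to zero as soon as $k\to\infty$, $k/n\to0$ and $\sqrt kA(n/k)\to0$. This holds whatever the level and for every $\gamma\in\operatorname{int}I$. In contrast, (2.4) forces $k=O(n^{2\gamma/(1+2\gamma)})$. For the Student distribution with four degrees of freedom, where $\gamma=1/4$ and $\rho=-1/2$, the admissible range grows from $k=O(n^{1/3})$ to $k=o(n^{1/2})$.

Since $\sigma_d(\theta)\sim(1+\gamma)\log d$ as $d\to\infty$, the intervals have the same first-order length as those of Abbas et al. For the same Student distribution, with $k=\lfloor n^{1/4}\rfloor$ and $\tau=1-1/n$, their limits have error of order $1/\log n$ for $\alpha\ne1/2$. One bootstrap step in (3.2) gives $O(n^{-1/4})$.

### 3.3 A lower bound on the coverage error

We now ask whether another method could do better at the same length. Let $F_0$ be the Pareto distribution with $U(t)=t^{\gamma_-}$, and put

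$$\Delta_0=n^{1/p-1}\Big(\frac kn\Big)^{\gamma_-}\frac{\sqrt k}{d^{\gamma_-}L}.$$

**Theorem 3.** *Assume that*

1. *$\eta(t)=t^\rho$ with $\rho<0$, and $K\ge2+1/(1-\gamma_-)$;*
2. *$k\to\infty$, $k/n\to0$ and $d\to\infty$;*
3. *$\xi^\dagger(\alpha)$, $1/4\le\alpha\le3/4$, are statistics of $n$ independent observations such that, with probability at least $3/4$ under $F_0$, the map $\alpha\mapsto\log\xi^\dagger(\alpha)$ is nondecreasing and Lipschitz with constant $K_1L/\sqrt k$.*

*Then there is $c_1>0$, depending only on $\mathcal F$ and $K_1$, such that for large $n$*

$$\sup_{F\in\mathcal F}\ \sup_{1/4\le\alpha\le3/4}\big|\mathbb P_F\big(\xi_\tau\le\xi^\dagger(\alpha)\big)-\alpha\big|\ge c_1\min\big\{1,\ \sqrt k\,(k/n)^{|\rho|}+\Delta_0^p\big\}.\tag{3.5}$$

The third assumption says that the limits have at most the length of ours, up to a constant, and vary regularly with $\alpha$. The statistics may use the whole sample and may know $\rho$. The proof uses two-point comparisons, the first in the spirit of Hall and Welsh (1984).

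**Corollary 1.** *Assume the first two conditions of Theorem 3 and $[\gamma_-,\gamma_+]\subset\operatorname{int}I$. Let $-1\le\rho<0$ and $k=\lfloor n^r\rfloor$ with $0<r<2|\rho|/(1+2|\rho|)$, and choose $j$ with $r(j+2)\ge2|\rho|(1-r)$. Suppose that $p=2$, or that $d^{\gamma_-}L=O(\sqrt k)$.*

*Then the limits (3.2) with $\hat z=\bar z_j(\hat\theta)$ satisfy the third condition of Theorem 3 for some $K_1$, and they attain the order in (3.5). For $p=2$, this order is $\sqrt k\,(k/n)^{|\rho|}$.*

The condition $d^{\gamma_-}L=O(\sqrt k)$ holds at $\tau=1-1/n$ whenever $\gamma_-<1/2$.

## 4 Concluding remarks

Abbas et al. (2025) attribute the inaccuracy of Gaussian inference to five sources: the GP model itself, the asymptotics of the fitted parameters, the link between expectiles and quantiles, neglected correlations, and linearization. For independent data with $p=2$, Theorem 2 reduces the combined effect of the last four to $O(k^{-(j+1)/2}+k/n)$. Theorem 3 shows that, at extreme levels, no regular limits of the same length can remove the first uniformly over $\mathcal F$.

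Several questions remain. Theorem 2 treats one level at a time and a deterministic $k$, and it does not cover dependent data or $\rho=0$. Our bounds need not match when $\rho<-1$, or when $p<2$ and $d^{\gamma_-}L\gg\sqrt k$. The quantiles in (3.3) are exact, so simulating them adds Monte Carlo error. We have not carried out a numerical study.

## A Appendix: Auxiliary results

Fix $j$, and put $M=j+2$, $\epsilon=k^{-1/2}$, $\eta_n=\eta(n/k)$ and $\Theta=\operatorname{int}I\times\mathbb R$. We assume that $k$ and $n/k$ exceed a large constant, since otherwise (3.4) is trivial.

All bounds are uniform in $F\in\mathcal F$, in $d\ge1/2$, and in $(\theta,z)$ on compact subsets of $\Theta\times\mathbb R$. The letters $C$ and $c_0$ denote positive constants, and $O^*(x)$ means $O(x\log^Ck)$. A family of smooth functions indexed by $d$ is called *tame* if the functions and each of their partial derivatives are bounded on compact sets, uniformly in $d$.

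### A.1 Deterministic estimates

Put $t_n=\gamma_-n/(4k)$, $b=U(t_n)-ct_n^\gamma$ and $\lambda=c(n/k)^\gamma$. A tilde marks quantities attached to the *standardized* variable $(X-b)/\lambda$. Let $m$ be its mean, and let $\theta=(\gamma,m)$.

**Lemma 1.**

1. *$\tilde U(t)=(kt/n)^\gamma\{1+O(\eta_n)\}$ for $t\ge t_n$.*
2. *$|m|+|b|/\lambda=O((k/n)^\varrho)$ for every $0<\varrho<\min(\gamma_-,|\rho|)$.*
3. *$\tilde\pi(x)=\frac kn\frac\gamma{1-\gamma}x^{1-1/\gamma}\{1+O(\eta_n)\}$ for $x\ge(\gamma_-/3)^\gamma$.*
4. *$\log(\tilde\xi_\tau-m)=\psi_d(\theta)+O(\eta_n)$.*

*Proof.* Part 1 is (2.2) at $t=t_n$, together with $\eta(t_n)=O(\eta_n)$.

Markov's inequality bounds $|U(K)|$. Summing (2.2) over the points $K2^i$, with $\eta(t)\le Ct^{-\varrho}$, gives $|U(t)-ct^\gamma|\le Ct^{\gamma-\varrho}$ for $t\ge K$. Since $\mu$ is bounded, part 2 follows.

For $x$ as in part 3, we have $\tilde U(t_n)\le x$. Hence $\tilde\pi(x)=\int_{t_n}^\infty(\tilde U(t)-x)_+t^{-2}dt$. Inserting the upper and lower bounds of part 1 and integrating proves part 3.

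Finally, $m+e^{\psi_d(\theta)}=\{\gamma d/(1-\gamma)\}^\gamma\{1+O(|m|)\}$ exceeds $(\gamma_-/3)^\gamma$ by a fixed factor. The function

$$y\mapsto y-\log\Big\{\frac{d\gamma}{1-\gamma}(m+e^y)^{1-1/\gamma}\Big\}\tag{A.1}$$

vanishes at $\psi_d(\theta)$ and has derivative at least one. By part 3, $\omega_\tau e^y-\tilde\pi(m+e^y)$ therefore changes sign between $y=\psi_d(\theta)-C\eta_n$ and $y=\psi_d(\theta)+C\eta_n$. □

**Lemma 2.** *The families $\psi_d-\gamma\log d$, $\psi_d/L$, $\sigma_d/L$ and $L/\sigma_d$ are tame. Moreover $e^{\psi_d}\asymp d^\gamma$, $\ |\partial_m\psi_d|+|\partial_m^2\psi_d|=O(d^{-\gamma})$, and*

$$\big(\partial_\gamma\psi_d,\ 1+(1-m)\partial_m\psi_d,\ 1-m\,\partial_m\psi_d\big)=H\,(h_1,h_2,1),\tag{A.2}$$

$$H^2\mathcal Q_\gamma(h_1,h_2)\asymp\sigma_d^2\asymp L^2.\tag{A.3}$$

*If $|g-\gamma|\le\epsilon^{1/2}$, then $d^{-g}\le Cd^{-\gamma}+\epsilon$.*

*Proof.* Each $d^{-\gamma}\log^id$ is bounded, so $md^{-\gamma}$ is tame. The claims on $\psi_d$ follow from the smoothness of $V$. Implicit differentiation of the zero of (A.1) gives $\partial_\gamma\psi_d=Hh_1$ and $\partial_m\psi_d=-(1-\gamma)/\{x-(1-\gamma)m\}$. This yields (A.2).

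As $d\to\infty$, we have $H\to1$, $h_2\to1$ and $h_1=\log d+O(1)$. For bounded $d$, note that $H>0$. If $h_2=0$, then $x=1-\gamma$ and $h_1=(1-\gamma)^{-1}+\gamma^{-1}\log(1-\gamma)>0$. Since $\mathcal Q_\gamma$ is positive definite, compactness gives (A.3). By (A.2), $\sigma_d^2/L^2$ is tame. It is bounded below by (A.3), which gives the claims on $\sigma_d$.

For the last claim, $d^{-g}\le Cd^{-\gamma}$ if $\log d\le\epsilon^{-1/2}$. Otherwise $d^{-g}\le\exp(-\gamma\epsilon^{-1/2}/2)\le\epsilon$. □

### A.2 The fitted tail and the fitted mean

Our procedure is affine equivariant, so we work in standardized units. Write the sample as $\tilde U(Y_i)$, with independent standard Pareto variables $Y_i$. Let $\Omega=n/Y_{n-k,n}$, and let $Y_1^*,\dots,Y_k^*$ be the $k$ largest $Y_i$, divided by $Y_{n-k,n}$ and listed in random order.

The $Y_i^*$ are independent standard Pareto variables, independent of $\Omega$ and of the $n-k-1$ smallest points. Given $\Omega$, those points are distributed as an independent sample from the Pareto law conditioned to lie below $Y_{n-k,n}$. We call this the *sampling model*.

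In both the sampling and the reference model, put

$$W=\epsilon(\Omega-k),\qquad R=(1+\epsilon W)^{-\gamma},\qquad D_i=1-(Y_i^*)^{-\gamma},$$

$$Z_i=(\log Y_i^*,D_i,\dots,D_i^{M+1}),\qquad S'=\epsilon\sum_{i=1}^k(Z_i-\mathbb EZ_i),\qquad S=(S',W).$$

**Lemma 3.** *The density of $S'$ is $f_k+O(\epsilon^M)$ uniformly, where*

$$f_k=\varphi_\gamma\Big(1+\sum_{i=1}^{M-1}\epsilon^iP_i\Big).$$

*Here $\varphi_\gamma$ is the centred Gaussian density with covariance $\operatorname{Var}Z_1$, and the $P_i$ are polynomials whose coefficients are smooth in $\gamma$.*

*In the reference model, the density of $W$ has an expansion of the same form around $\phi$ on $|w|\le\log k$, with error $O^*(\epsilon^M)$. The density of $W$ in the sampling model is at most $1+O(k/n)$ times its density in the reference model. In particular, the two laws are $O(k/n)$ apart in total variation.*

*Proof.* We use the local Edgeworth theorem (Bhattacharya and Ranga Rao, 1976, Theorem 19.2). It gives the stated expansion for independent, identically distributed vectors with all moments finite, nonsingular covariance, and a characteristic function $\chi$ of which some power is integrable. Its proof by Fourier inversion is uniform over any family in which the moments, the inverse covariance and that integral are bounded, and in which $\sup_{|t|\ge\delta}|\chi(t)|$ stays away from one for each $\delta>0$.

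The moments of $Z_1$ are smooth in $\gamma\in I$. Its coordinates and the constant function are linearly independent, so the covariance is nonsingular.

Next, $\chi(t)=\int_0^\infty e^{\mathrm i\Psi(x)}e^{-x}dx$, where $\Psi'(x)=P(e^{-\gamma x})$ for a polynomial $P$ of degree at most $M+1$ and norm of order $|t|$. The set $\{y\in[0,1]:|P(y)|\le\delta|t|\}$ has measure $O(\delta^{1/(M+1)})$, and $(Y_1^*)^{-\gamma}$ has a bounded density. The complement of this set corresponds to a bounded number of intervals on which $\Psi'$ is monotone. On each of them, integration by parts gives $O(1/(\delta|t|))$. Optimizing in $\delta$ yields $|\chi(t)|\le C|t|^{-1/(M+2)}$.

On compact sets away from the origin, $|\chi|<1$ because $\Psi$ is nonconstant and continuous. This bound is uniform, by joint continuity in $(\gamma,t)$. The theorem therefore applies uniformly.

The expansion for $W$ is Stirling's formula. In the sampling model, $\Omega/n\sim\mathrm{Beta}(k+1,n-k)$. With $n'=n-k-1$, the ratio of the two densities of $\Omega$ is

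$$\frac{n!}{n'!\,n^{k+1}}(1-x/n)^{n'}e^x .$$

It is largest at $x=k+1$. There it is at most $\sqrt{n/n'}$, because $i!\,e^i\,i^{-i-1/2}$ decreases in $i$. □

**Lemma 4.** *There is an event $\mathcal G'\subset\{|S'|\le\log k\}$, depending only on the $Y_i^*$, such that $\mathcal G=\mathcal G'\cap\{|W|\le\log k\}$ has probability $1-O(\epsilon^M)$ in both models. On $\mathcal G$,*

$$u=R\{1+O(\eta_n)\},\qquad\big(\hat\gamma,\log(\hat\lambda/R)\big)=(\gamma^\circ,l^\circ)+O(\eta_n)+O^*(\epsilon^{M+1}).$$

*The terms $O(\eta_n)$ are absent in the reference model.*

*Here $(\gamma^\circ,l^\circ)$ is a smooth function of $(\gamma,\epsilon S')$ that equals $(\gamma,0)$ at $S'=0$. Its linear part is $\epsilon$ times a vector whose covariance matrix has quadratic form $\mathcal Q_\gamma$.*

*Proof.* Divide the excesses by $R$, and call the results $e_1,\dots,e_k$. With shape $g$ and scale $ge^l$, the average log-likelihood is

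$$\mathcal M(g,l)=-\log g-l-(1+1/g)\Lambda(l),\qquad\Lambda(l)=\frac1k\sum_{i=1}^k\log(1+e_ie^{-l}).$$

It is concave in $l$. In the reference model, $1+e_i=(Y_i^*)^\gamma$ and $\Lambda$ equals

$$\Lambda^*(l)=\frac1k\sum_{i=1}^k\big[\gamma\log Y_i^*+\log\{1-D_i(1-e^{-l})\}\big].\tag{A.4}$$

Let $\Lambda_0=\mathbb E\Lambda^*$, and let $\mathcal M_0$ be the corresponding criterion. By the Kullback–Leibler inequality, $\mathcal M_0$ has its unique maximum at $(\gamma,0)$. Its Hessian there is minus the information matrix

$$\begin{pmatrix}\gamma^{-2}&\{\gamma(1+\gamma)\}^{-1}\\ \{\gamma(1+\gamma)\}^{-1}&(1+2\gamma)^{-1}\end{pmatrix},$$

whose inverse has quadratic form $\mathcal Q_\gamma$.

Choose $l_0$ such that $\mathcal M_0(g,\pm l_0)\le\mathcal M_0(g,0)-1$ for all $g\in I$. By concavity in $l$ and compactness, there is $\delta>0$ with the following property. If $\|\Lambda-\Lambda_0\|_{C^2[-l_0,l_0]}\le\delta$, then the global maximizer of $\mathcal M$ lies in the interior of a fixed small ball around $(\gamma,0)$, on which $\mathcal M$ is uniformly strongly concave. Any point of this ball is then within $C|\nabla\mathcal M|$ of the maximizer, where the gradient is evaluated at that point.

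Let

$$\mathcal G'=\{|S'|\le\log k\}\cap\{\|\Lambda^*-\Lambda_0\|_{C^2[-l_0,l_0]}\le\delta/2\}.$$

The second summand in (A.4) has bounded derivatives in $l$. Bernstein's inequality, applied to $S'$, to $W$ and on a finite grid of values of $l$, gives the probability bound in the reference model. Lemma 3 transfers it to the sampling model.

In the sampling model, on $\mathcal G$, Lemma 1 gives $u=R\{1+O(\eta_n)\}$ and $1+e_i=(Y_i^*)^\gamma\{1+O(\eta_n)\}$, uniformly in $i$. The function $\log(1+e_ie^{-l})$ and its $l$-derivatives are Lipschitz in $\log(1+e_i)\ge0$. Hence $\|\Lambda-\Lambda^*\|_{C^2}=O(\eta_n)$.

Index the coordinates of $S'$ from zero, and set

$$\Lambda^\circ(l)=\Lambda_0(l)+\gamma\epsilon S'_0-\sum_{i=1}^{M+1}\epsilon S_i'\,\frac{(1-e^{-l})^i}i .$$

Expanding the logarithm in (A.4) shows that $\Lambda^*-\Lambda^\circ$ and its derivative are $O(|l|^{M+1})$ near zero. By the implicit function theorem, the likelihood equations for $\Lambda^\circ$ have a smooth solution $(\gamma^\circ,l^\circ)$. Its linear part is the inverse information matrix times the average score. On $\mathcal G$, we have $l^\circ=O^*(\epsilon)$. Therefore $\nabla\mathcal M(\gamma^\circ,l^\circ)=O(\eta_n)+O^*(\epsilon^{M+1})$, which proves the lemma. □

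**Lemma 5.** *In the sampling model, $\hat\mu-m=\zeta+\nu_1$, where $(W,\zeta)$ is independent of the $Y_i^*$ and $\mathbb E(\zeta\mid W)=0$. Moreover,*

$$|\nu_1|\le C\frac kn\{\epsilon(1+|S|)+\eta_n\}\quad\text{on }\mathcal G,$$

$$\mathbb E\big\{\min(\kappa|\zeta|,\kappa^2\zeta^2)\mid W\big\}\le C\Big(\frac kn+\Delta^p\Big)\quad\text{on }\{|W|\le\log k\}.$$

*Proof.* Put $y=Y_{n-k,n}$ and $m_u=m-\tilde\pi(u)$. The $n-k-1$ smallest observations have conditional mean $(m_u-u/y)/(1-1/y)$. Let $\zeta$ be $n^{-1}$ times their sum, after centring at this mean. Then

$$\nu_1=\frac{(k+1)/n-1/y}{1-1/y}\,(u-m_u)+\Big\{\frac kn\,\frac{\hat\gamma\hat\lambda}{1-\hat\gamma}-\tilde\pi(u)\Big\}.$$

Here $(k+1)/n-1/y=(k/n)(\epsilon^2-\epsilon W)$. By Lemmas 1 and 4, both terms in braces equal $(k/n)\{\gamma/(1-\gamma)+O(\epsilon(1+|S|)+\eta_n)\}$. This gives the first bound.

Split $\zeta=\zeta_1-\zeta_2$ according to $X=X_+-X_-$ in the original units, and centre each part. On $\{|W|\le\log k\}$, we have $2\le y\le2n/k$. The positive parts are then at most $C\lambda$ and have bounded conditional mean. Thus $\mathbb E(\zeta_1^2\mid W)\le C/(n\lambda)\le C/n$.

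For independent centred variables and $1\le p\le2$, the $p$th absolute moment of the sum is at most twice the sum of the $p$th absolute moments (von Bahr and Esseen, 1965). Thus $\mathbb E(|\zeta_2|^p\mid W)\le Cn^{1-p}\lambda^{-p}$.

The second bound follows from $\kappa\le C\sqrt k$ and the inequality $\min(|s+t|,|s+t|^2)\le4s^2+4|t|^p$. □

### A.3 Calibration in the reference model

The next lemma adapts the expansion method of Bhattacharya and Ghosh (1978), with uniformity in $d$.

**Lemma 6.** *There are tame functions $q_i(\theta,z;d)$ such that $z_j=\bar z_j+O(\epsilon^{j+1})$. Moreover, in the reference model,*

$$\mathbb P_\theta\{T\le z_j(\hat\theta)\}=\alpha+O(\epsilon^{j+1}).$$

*Proof. Step 1: expansion of the pivot.* With $\hat l=\log(\hat\lambda/R)$, the second coordinate of $\hat\theta$ is $1+(m/R-1)e^{-\hat l}$. By (A.2), the linear part of $\psi_d(\hat\theta)+\log\hat\lambda-\psi_d(\theta)$ is

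$$H\{h_1(\hat\gamma-\gamma)+h_2\hat l+\log R\}.$$

Lemmas 2 and 4 and Taylor's formula give, on $\mathcal G$,

$$T=\ell^\top S+\sum_{i=1}^{M-1}\epsilon^iQ_i(S)+O^*(\epsilon^M).\tag{A.5}$$

The vector $\ell$ and the coefficients of the polynomials $Q_i$ are tame. With $\Sigma=\operatorname{diag}(\operatorname{Var}Z_1,1)$, the definition of $\sigma_d$ gives $\ell^\top\Sigma\ell=1$. Call a variable *regular* if it has an expansion (A.5) with this same $\ell$ and with coefficients that are tame in $(\theta,z)$.

*Step 2: distribution of a regular variable.* Write $s=t\,\Sigma\ell+s^\perp$, where $t=\ell^\top s$. Under $\mathcal N(0,\Sigma)$, $t$ is standard normal and independent of $s^\perp$.

For $|s|=O(\log k)$, the polynomial in (A.5) has $t$-derivative $1+O^*(\epsilon)$. Reversing the series shows that, on $\mathcal G$ and for bounded $x$, the event that the variable is at most $x$ has the form

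$$t\le x+\sum_{i=1}^{M-1}\epsilon^iB_i(x,s^\perp)+O^*(\epsilon^M).$$

Here $B_i$ is a polynomial with tame coefficients. It equals $-Q_i(x\Sigma\ell+s^\perp)$ plus terms that involve only $Q_1,\dots,Q_{i-1}$.

Integrate the density expansion of Lemma 3 over this set. Expand the $t$-integral around $x$, and then take Gaussian moments of $s^\perp$. This gives the distribution function

$$\Phi(x)+\phi(x)\sum_{i=1}^{M-1}\epsilon^ip_i(x)+O^*(\epsilon^M),\tag{A.6}$$

where $p_i$ is tame in $(\theta,z,x)$. The function $p_i$ depends on the variable only through $Q_1,\dots,Q_i$. Adding a constant to $Q_i$ subtracts that constant from $p_i$.

The main part of (A.6) has derivative bounded below near $z$. The $\alpha$-quantile is therefore $z$, plus a polynomial in $\epsilon$ with tame coefficients and no constant term, plus $O^*(\epsilon^M)$. If $p_1(z)=\dots=p_i(z)=0$, this polynomial starts with $-\epsilon^{i+1}p_{i+1}(z)$.

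*Step 3: induction.* We show two facts for $i=0,\dots,j$:

- $z_i-z$ is a polynomial in $\epsilon$ with tame coefficients and no constant term, up to $O^*(\epsilon^M)$;
- $T_i=T-z_i(\hat\theta)+z$ is regular and satisfies $p_1(z)=\dots=p_i(z)=0$.

The case $i=0$ is (A.5). Suppose both facts hold at $i<j$, and let $q_{i+1}=-p_{i+1}(z)$, computed for $T_i$. By (3.3) and Step 2, $z_{i+1}-z_i$ has a tame expansion that starts with $\epsilon^{i+1}q_{i+1}$.

On $\mathcal G$, $\hat\theta$ stays in a compact subset of $\Theta$. We may therefore expand each coefficient around $\theta$, and $T_{i+1}$ is regular. Its polynomials $Q_1,\dots,Q_i$ are those of $T_i$, while $Q_{i+1}$ has decreased by the constant $q_{i+1}(\theta,z;d)$. Hence $p_{i+1}(z)$ is now zero, which completes the induction.

Both assertions follow, because $O^*(\epsilon^M)=O(\epsilon^{j+1})$. The $q_i$ do not depend on $M$, by uniqueness of asymptotic expansions. □

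## B Appendix: Proofs

*Proof of Theorem 1.* Take $\eta\asymp|A|$, so that $\eta_n=O(\epsilon)$, and standardize. Since $a(n/k)=\gamma\lambda\{1+O(\epsilon)\}$, both $\hat\lambda$ and $u$ equal $1+O_{\mathbb P}(\epsilon)$. With $\nu=\hat\mu-m=o_{\mathbb P}(1/\kappa)$, the second coordinate of $\hat\theta$ is $m+\nu+O_{\mathbb P}(\epsilon)$. Lemmas 1 and 2 give

$$\log\frac{\hat\xi_\tau-\hat\mu}{\xi_\tau-\hat\mu}=(\hat\gamma-\gamma)\log d+O_{\mathbb P}\big(\epsilon+|\nu|d^{-\gamma}\big).$$

The remainder is $o_{\mathbb P}(\epsilon\log d)$, which proves the first claim.

If $\epsilon\log d\to0$, the logarithm tends to zero and is asymptotically equivalent to $(\hat\xi_\tau-\xi_\tau)/(\xi_\tau-\hat\mu)$. In the original units, $\hat\mu/\xi_\tau\to0$ in probability. The second claim follows. □

*Proof of Theorem 2.* Put $r_1=\sqrt k\,\eta_n+\epsilon^{j+1}$ and $r_2=k/n$. We may assume that both are small. Let $\mathcal C$ be the coverage event.

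*Step 1: reduction to a smooth function.* Consider $s=(s',w)$ with $|s|\le C\log k$, and $|\nu|\le\nu_0$ for a small constant $\nu_0$. Evaluate $R$, $\gamma^\circ$ and $l^\circ$ at $s$, and define

$$\theta^\circ=\Big(\gamma^\circ,\ 1+\frac{m+\nu-R}{Re^{l^\circ}}\Big),$$

$$G(s,\nu)=\frac{\log(e^{\psi_d(\theta)}-\nu)-\log R-l^\circ-\psi_d(\theta^\circ)}{\epsilon L}-\frac{\sigma_d(\theta^\circ)}L\,\bar z_j(\theta^\circ).$$

Lemma 2 gives

$$\nabla_sG=\frac{\sigma_d(\theta)}L\,\ell+O\big(|\nu|+\epsilon(1+|s|)\big),\qquad|\nabla_s^2G|+|\partial_\nu\nabla_sG|\le C,\tag{B.1}$$

$$|\partial_\nu G|+|\partial_\nu^2G|\le C\Big(1+\frac{d^{-\gamma}+d^{-\gamma^\circ}}{\epsilon L}\Big)\le C\kappa.\tag{B.2}$$

Work on $\mathcal G\cap\{\kappa|\zeta|\le\nu_0/2\}$. Take logarithms in (3.2) and divide by $\epsilon L$. By Lemmas 1, 4 and 6 and the tameness of $\psi_d/L$ and $\sigma_d/L$, the event $\mathcal C$ reads $G(S,\zeta+\nu_1)+O(r_1)\le0$. By (B.2) and Lemma 5, it therefore has the form

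$$G(S,\zeta)+O\big(r_1+r_2(1+|S|)\big)\le0.\tag{B.3}$$

*Step 2: conditioning on the threshold and the body of the sample.* Let $\ell'$ be the component of $\ell$ that multiplies $S'$. By (A.3), $|\ell'|\ge c_0$. Choose orthonormal coordinates $s'=(s_1,s'')$ with first axis along $\ell'$. For small $\nu_0$, (B.1) gives $\partial_{s_1}G\ge c_0$.

If $\kappa|\nu|\le\nu_0$, then $|G(0,\nu)|\le C$ by (B.2). So, for $|s''|\le\log k$ and $|w|\le\log k$, the function $G$ has a unique zero $s_1=B(s'',w,\nu)$. Implicit differentiation with (B.1) and (B.2) gives

$$|B|\le C(1+|s''|+|w|),\qquad|\partial_\nu B|\le C\kappa,\qquad|\partial_\nu^2B|\le C\kappa^2 .$$

Since $r_2$ is small, (B.3) agrees with $\{S_1\le B(S'',W,\zeta)\}$ unless

$$|S_1-B|\le C\{r_1+r_2(1+|S''|+|W|)\}.$$

Define

$$\Pi(w,\nu)=\int_{|s''|\le\log k}\int_{-\infty}^{B(s'',w,\nu)}f_k(s_1,s'')\,ds_1\,ds''.$$

The $Y_i^*$ are independent of $(W,\zeta)$, and $|f_k|+|\nabla f_k|\le Ce^{-c_0|s'|^2}$. By Lemmas 3 and 4, when $|W|\le\log k$ and $\kappa|\zeta|\le\nu_0/2$,

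$$\mathbb P(\mathcal C\mid W,\zeta)=\Pi(W,\zeta)+O\big(r_1+r_2(1+|W|)\big).\tag{B.4}$$

The same bounds give $|\Pi|\le C$, $|\partial_\nu\Pi|\le C\kappa$ and $|\partial_\nu^2\Pi|\le C\kappa^2$.

*Step 3: averaging out the estimated mean.* On $\{|W|\le\log k\}$, and for every value of $\zeta$,

$$\big|\mathbb P(\mathcal C\mid W,\zeta)-\Pi(W,0)-\zeta\,\partial_\nu\Pi(W,0)\big|\le C\big\{r_1+r_2(1+|W|)+\min(\kappa|\zeta|,\kappa^2\zeta^2)\big\}.$$

For $\kappa|\zeta|\le\nu_0/2$, this follows from (B.4) and Taylor's formula. For larger $\kappa|\zeta|$, the left-hand side is at most $C\kappa|\zeta|$.

The term that is linear in $\zeta$ has conditional mean zero. Since $\mathbb E|W|\le C$, Lemma 5 gives

$$\mathbb P(\mathcal C)=\mathbb E\big[\Pi(W,0)\,1\{|W|\le\log k\}\big]+O(r_1+r_2+\Delta^p).\tag{B.5}$$

*Step 4: comparison with the reference model.* By Lemma 3, giving $W$ its reference law changes the expectation in (B.5) by $O(r_2)$.

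Steps 1 and 2 also apply in the reference model, with $\zeta=\nu_1=0$ and without the terms in $\eta_n$ and $r_2$. They show that the resulting expectation is $\mathbb P_\theta\{T\le z_j(\hat\theta)\}+O(\epsilon^{j+1})$. By Lemma 6, this is $\alpha+O(\epsilon^{j+1})$, which proves (3.4).

If $p=2$, then $\Delta^2\le\kappa^2/n\le Ck/n$. □

*Proof of Theorem 3.* Write $\gamma=\gamma_-$, and let $\mathfrak e$ be the left-hand side of (3.5). We may assume that $\mathfrak e\le1/48$. Subscripts indicate the distribution under which a quantity is computed.

*Step 1: a two-point inequality.* Let $F'\in\mathcal F$ have expectile $\xi'>0$. Let $\mathrm{TV}$ be the total variation distance between samples from $F_0$ and from $F'$, and put

$$t=\min\Big\{\frac1{12},\ \frac{\sqrt k}{K_1L}\Big|\log\frac{\xi'}{\xi_0}\Big|\Big\}.$$

The function $J(x)=\int_{1/4}^{3/4}1\{x\le\xi^\dagger(\alpha)\}\,d\alpha$ is nonincreasing and takes values in $[0,1/2]$. Both $\mathbb E_0J(\xi_0)$ and $\mathbb E'J(\xi')$ lie within $\mathfrak e/2$ of $1/4$.

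With $F_0$-probability at least $1/3-2\mathfrak e-1/4\ge1/24$, the Lipschitz and monotonicity properties hold and $\xi^\dagger(1/3)<\xi_0\le\xi^\dagger(2/3)$. On this event, $\xi^\dagger$ crosses $\xi_0$ at a point of $[1/3,2/3]$. It then lies between $\xi_0$ and $\xi'$ on an adjacent interval of length $t$, so $|J(\xi_0)-J(\xi')|\ge t$.

The difference $J(\xi_0)-J(\xi')$ has constant sign. Hence

$$\mathfrak e\ge\frac t{24}-\frac{\mathrm{TV}}2.\tag{B.6}$$

*Step 2: perturbing the right tail.* For a small fixed $\delta>0$, put

$$t_1=\frac n{\delta k},\qquad h=\min\Big\{\frac{|\rho|\,t_1^\rho}2,\ \frac{K_1}{3\sqrt k}\Big\},\qquad U_1(s)=s^\gamma\max(1,s/t_1)^h .$$

Then $h\log t_1\to0$. With $c=t_1^{-h}$, for $s\ge s_0\ge1$ and large $n$,

$$0\le\frac{U_1(s)}{cs^{\gamma+h}}-1\le2h\,\big(\log(t_1/s_0)\big)_+\le s_0^\rho .$$

Thus (2.2) holds with index $\gamma+h$, and $F_1\in\mathcal F$ for large $n$.

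The Kullback–Leibler divergence of $F_0$ from $F_1$ is at most $h^2/(2\gamma^2t_1)$. Pinsker's inequality gives $\mathrm{TV}\le h\sqrt{\delta k}/(2\gamma)$.

By (2.1), $\xi_0^{1/\gamma}\ge\gamma/\{(1-\gamma)\omega_\tau\}\ge\gamma\delta d\,t_1$. So $U_1\ge\varsigma U_0$ on $[\xi_0^{1/\gamma},\infty)$, where $\varsigma=(\gamma\delta d)^h\ge1$ for large $n$. It follows that $\pi_1(\varsigma\xi_0)\ge\varsigma\pi_0(\xi_0)$.

Put $x=\mu_0+\varsigma(\xi_0-\mu_0)$. Since $x\le\varsigma\xi_0$ and $\mu_1\ge\mu_0$,

$$\pi_1(x)\ge\varsigma\,\omega_\tau(\xi_0-\mu_0)\ge\omega_\tau(x-\mu_1).$$

Hence $\xi_1\ge x$. For large $n$ we have $\xi_0\ge2\mu_0$, so $x\ge\xi_0(1+\varsigma)/2\ge\xi_0\sqrt\varsigma$. As $d\to\infty$, this gives $\log(\xi_1/\xi_0)\ge hL/4$, and so $t\ge h\sqrt k/(4K_1)$.

With $\sqrt\delta=\gamma/(48K_1)$, (B.6) yields

$$\mathfrak e\ge\frac{h\sqrt k}{192K_1}\ge c_0\min\{1,\sqrt k\,(k/n)^{|\rho|}\}.$$

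*Step 3: perturbing the left tail.* Let $\varepsilon=\delta'\min(1,\Delta_0)^p$, with $\delta'$ small. Obtain $F_2$ by moving the lowest $\varepsilon/n$ of the mass of $F_0$ to the point $-(n/\varepsilon)^{1/p}$. Then $F_2\in\mathcal F$ and $\mathrm{TV}\le\varepsilon$. Moreover, $\pi_2=\pi_0$ on $[2,\infty)$, and $(\varepsilon/n)^{1-1/p}\le\mu_0-\mu_2\le3$.

The map $x\mapsto x-\pi_0(x)/\omega_\tau$ sends $\xi_0$ to $\mu_0$ and $\xi_2$ to $\mu_2$. Its derivative is at least one, and it is at most $C$ on $[\xi_0/2,\infty)$. Since $\xi_0\asymp(nd/k)^\gamma$,

$$\frac{\sqrt k}L\log\frac{\xi_0}{\xi_2}\ge c_0\,\varepsilon^{1-1/p}\Delta_0\ge c_0\,(\delta')^{-1/p}\varepsilon .$$

For small $\delta'$, this gives $t\ge24\varepsilon$, and (B.6) gives $\mathfrak e\ge\varepsilon/2$. Combining Steps 2 and 3 proves (3.5). □

*Proof of Corollary 1.* Under $F_0$, we have $\hat\mu>0$. By Lemma 4 and the proof of Lemma 5, $\hat\theta$ lies in a fixed compact subset of $\Theta$ with probability tending to one. On that event, $\sigma_d(\hat\theta)\le CL$ and $\partial_z\bar z_j=1+O(\epsilon)$. Differentiating (3.2) in $\alpha$ gives the third condition of Theorem 3.

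The choice of $j$ and the condition $|\rho|\le1$ make the first three terms of (3.4) $O(\sqrt k\,(k/n)^{|\rho|})$. If $p=2$, the fourth term can be omitted. If $d^{\gamma_-}L=O(\sqrt k)$, then $\Delta=O(\Delta_0)$ uniformly over $\mathcal F$. □

*Proof of Proposition 1.* Take $\gamma_-=\gamma$ and $j=0$, and standardize. By Lemma 1 and the choice of $r$, there is $\delta>0$ such that

$$\eta_n+|m|+|b|/\lambda+k/n=O(\epsilon k^{-\delta}).$$

We decrease $\delta$ below as needed. Lemma 1 then gives $\tilde\xi_\tau=v(\gamma)k^\gamma\{1+O(\epsilon k^{-\delta})\}$ and $\tilde\xi_{1-k/n}=v(\gamma)+O(\epsilon)$.

The sample expectile $\xi^{\rm emp}$ is the zero of the decreasing function

$$x\mapsto\frac1n\sum_{i=1}^n\{(X_i-x)_+-\omega(x-X_i)\},\qquad\omega=\omega_{1-k/n}\asymp k/n .$$

At $x=\tilde\xi_{1-k/n}\pm\epsilon\log k$, its mean has the sign $\mp$ and absolute value at least $\omega\epsilon\log k$. Its variance is $O(k/n^2)$, by part 3 of Lemma 1, $\gamma<1/2$ and $\mathbb EX_-^2<\infty$. By Chebyshev's inequality, $\xi^{\rm emp}=v(\gamma)+O(\epsilon\log k)$ outside an event of probability $O(\log^{-2}k)$.

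Work on $\mathcal G$, outside this event. Both estimators in (2.3) then equal $N+O(\epsilon\log k)$, where $N=v(\hat\gamma)\hat\lambda k^{\hat\gamma}$. Also

$$\int_1^ks^{g-1}\log s\,ds=\frac{k^g}g\Big(\log k-\frac1g\Big)+\frac1{g^2}.$$

Coverage therefore reads

$$\frac{\sqrt k\,(\tilde\xi_\tau/N-1)}{(1+\hat\gamma)(\log k-1/\hat\gamma)}+O(k^{-\delta})\le z .$$

By Lemma 4, the left-hand side is a linear form in $S$, plus $O(k^{-\delta})$. Since $(\log v)'(\gamma)=(1-\gamma)^{-1}-\log(\gamma^{-1}-1)$, the variance of this form under $\mathcal N(0,\Sigma)$ is

$$\frac{\mathcal Q_\gamma\big(\log k+(\log v)'(\gamma),\,1\big)+\gamma^2}{(1+\gamma)^2(\log k-1/\gamma)^2}=\frac{\{\log k-1/\gamma+\beta(\gamma)\}^2+1}{(\log k-1/\gamma)^2}=1+\frac{2\beta(\gamma)}{\log k}+O\Big(\frac1{\log^2k}\Big).$$

By Lemma 3, its distribution function is Gaussian up to $O(\epsilon+k/n)$. Expanding $\Phi$ around $z$ completes the proof. □
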